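# Generalized linear fractional programming is universal for semialgebraic interval problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The range of optimal values of a generalized linear fractional program with interval data is easy to compute, because the program depends monotonically on its data. We prove a converse: every monotone semialgebraic function is the optimal value function of such a program. Consequently, every semialgebraic function can be rewritten as one generalized linear fractional program whose interval version gives its exact bounds on every box, although all occurrences of a parameter vary independently. We also show that the possible regions of admissible tolerance vectors are exactly the nonempty down-closed semialgebraic subsets of the nonnegative orthant. These are existence results, with no efficient bound on the size of the programs. We illustrate them on a von Neumann growth model.

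## 1 Introduction

The basic obstacle in interval computation is dependency. When a parameter occurs several times in a formula, treating the occurrences as independent intervals usually overestimates the range. A formula in which each parameter occurs once is evaluated exactly [10], but few functions have one. Enlarging the stock of unary and binary interval operations does not help in general [13]. In interval linear programming [3], even splitting an equation into two inequalities may change the range of optimal values [4].

Hladík [6] studied the generalized linear fractional program

$$f(A,B,C,c):=\inf\ \lambda\quad\text{subject to}\quad Ax\le\lambda Bx,\ \ Cx\le c,\ \ x\ge0, \tag{1}$$

where $Bx\ge 0$ on the polyhedron $\{x\ge 0: Cx\le c\}$. He showed that for independent interval data the exact bounds on the optimal value are given by at most four real programs. He also obtained admissible tolerances from programs of the same type. Both results rest on monotonicity in the data.

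We ask which problems can be brought to this form. Recall that a set is *semialgebraic* if it is a Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. Polynomials, eigenvalues of symmetric matrices and optimal values of polynomial programs are examples. The value (1) is semialgebraic in the data, and we show that this is the only obstruction.

Our main result (Theorem 2) says that every up-closed semialgebraic subset of $\mathbb R^d$ is the set of attainable objective vectors of a version of (1) with $d$ objectives. Three consequences follow.

- Semialgebraicity and monotonicity characterize the optimal value functions (Theorem 3).
- For semialgebraic functions, the overestimation caused by dependency can always be removed by a reformulation that does not depend on the box (Theorem 4).
- Regions of admissible tolerances can have any down-closed semialgebraic shape (Theorem 5).

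The usual linearization of polynomials does not give this. It uses equations $y=\lambda x$, and one of the two corresponding inequalities has the wrong monotonicity in $\lambda$.

The closest earlier work we know is that of Oliveira and Pudlák [14], who represent monotone Boolean functions by linear programs with monotone data. Their domain is finite, so the issue there is size rather than existence. On $\mathbb R^d$, parameters in the right-hand side describe only polyhedra, and even semidefinite lifts miss some convex semialgebraic sets [16]. Our theorem resembles Lyndon's theorem [9] that monotone first-order properties have positive definitions. The passage from a nonnegative identity to a linear system follows an idea of Yannakakis [17]. The new ingredient is Theorem 1, which supplies the identity.

## 2 Comparing elements of two fields

Unless stated otherwise, fields in this section are real closed and contain $\mathbb R$, and embeddings fix $\mathbb R$. In an ordered abelian group we write

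- $w\lesssim w'$ if $|w|\le n|w'|$ for some $n\in\mathbb N$;
- $w\ll w'$, or $w=o(w')$, if $n|w|\le|w'|$ for all $n$;
- $w\sim w'$ if $w\lesssim w'\lesssim w$.

For a field $K$ put $O_K=\{x:x\lesssim1\}$ and $\mathfrak m_K=\{x:x\ll1\}$. The valuation $\operatorname{val}$ with ring $O_K$ has residue field $\mathbb R$ and a divisible value group $\Gamma_K$. We write $E\langle x\rangle$ for the real closure of $E(x)$. The following facts are standard [1, 2, 7, 11, 12].

**(F1)** Let $x\notin E$. An embedding $\iota$ of $E$ extends to $E\langle x\rangle$ with $x\mapsto h$ whenever $h-\iota e$ and $x-e$ have the same sign for all $e\in E$.

**(F2)** For $x\notin E$ there are two possibilities. Either $\operatorname{val}(x-e)\notin\Gamma_E$ for some $e\in E$, and then $\Gamma_{E\langle x\rangle}=\Gamma_E+\mathbb Q\operatorname{val}(x-e)$. Or for every $e\in E$ there is $e'\in E$ with $x-e'\ll x-e$, and then $\Gamma_{E\langle x\rangle}=\Gamma_E$. In the second case we call $x$ a *limit* over $E$.

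**(F3)** For a divisible ordered group $\Gamma$, the Hahn series field $\mathbb R((t^\Gamma))$ is real closed, and every chain of valuation balls in it has a common point.

**(F4)** Let $E\supseteq\mathbb R$ be an ordered field, not necessarily real closed, with divisible value group. Its real closure has the same value group, and the valuation ring of the real closure is the henselization of $O_E$.

Let $K$ and $L$ be extensions of a field $F$. An *amalgam* over $F$ is a field with embeddings of $K$ and $L$ that agree on $F$. An *ordered bimodule* over $F$ is a totally ordered abelian group $V$, with a chosen element $v>0$, that is an ordered vector space over both $K$ and $L$. The two multiplications are required to commute and to agree on $F$.

An ordered bimodule compares $a\in K$ with $b\in L$ through $av$ and $bv$. It is weaker than an amalgam, since $(b-a)^2v$ need not be nonnegative. We will show that its comparisons are nevertheless realized in an amalgam.

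The first lemma adapts the usual construction of semiorderings [15]. A *positive tensor* is an element $a\otimes b\in K\otimes_FL$ with $a,b>0$.

**Lemma 1.** *Let $Z\subseteq K\times L$. Either some ordered bimodule satisfies $av\le bv$ for all $(a,b)\in Z$, or there is an identity*

$$1+\sum_j g_j+\sum_i g_i'\,(1\otimes b_i-a_i\otimes1)=0 \tag{2}$$

*in $K\otimes_FL$, with finitely many pairs $(a_i,b_i)\in Z$ and positive tensors $g_j,g_i'$.*

*Proof.* Suppose there is no such identity. Consider the sets that contain $0$, $1$ and all $1\otimes b-a\otimes 1$ with $(a,b)\in Z$, are closed under addition and under multiplication by positive tensors, and omit $-1$. By Zorn's lemma there is a maximal one, $M$.

Suppose that $h\notin M$ and $-h\notin M$. By maximality, $-1=m+gh=m'-g'h$, where $m,m'\in M$ and $g,g'$ are nonempty sums of positive tensors. Then $-(g+g')=g'm+gm'\in M$. Adding all summands of $g+g'$ but one, and dividing by the remaining one, gives $-1\in M$. This is a contradiction.

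Hence $M\cup-M=K\otimes_FL$. Take $V=(K\otimes_FL)/(M\cap-M)$, ordered by $M$, and let $v$ be the class of $1$. □

The next lemma is a form of Kaplansky's embedding theorem [7]. A *leading term map* on $K$ is an order-preserving homomorphism $\theta$ from $K_{>0}$ to the monomials $rt^\gamma$, where $r>0$ and $\gamma\in\Gamma$, that fixes $\mathbb R_{>0}$ and has kernel $1+\mathfrak m_K$. Here $\Gamma$ is divisible. An embedding into $\mathbb R((t^\Gamma))$ *follows* $\theta$ if the image of each $x>0$ has leading term $\theta(x)$.

**Lemma 2.** *An embedding $\iota$ of a subfield $E\subseteq K$ that follows $\theta$ extends to an embedding of $K$ that follows $\theta$.*

*Proof.* By Zorn's lemma it suffices to extend $\iota$ to $E\langle x\rangle$ for one $x\notin E$.

In the first case of (F2) we may assume $x>0$ and $\operatorname{val}x\notin\Gamma_E$. Send $x$ to $\theta(x)$, using (F1). Every positive element of $E\langle x\rangle$ has the form $ex^\rho(1+o(1))$ with $e\in E$ and $\rho\in\mathbb Q$, so the extension follows $\theta$.

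If $x$ is a limit, the balls $\{h:h-\iota e\lesssim\theta(|x-e|)\}$, $e\in E$, form a chain. Let $h$ be a common point. If $x-e'\ll x-e$, then both $x-e$ and $h-\iota e$ have the sign of $e'-e$, so (F1) applies. Every positive element of $E\langle x\rangle$ has the form $e(1+o(1))$, so the extension follows $\theta$. □

**Lemma 3.** *Let $F\subseteq N$ and $\varepsilon\in\mathfrak m_N$, and let $\chi:\Gamma_N\to\mathbb R$ be additive and zero on $\Gamma_F$. There are an extension $H$ of $N$ and an embedding $\psi:N\to H$ that fixes $F$ and satisfies*

$$\psi(x)=x\bigl(1+\chi(\operatorname{val}x)\,\varepsilon+o(\varepsilon)\bigr)\qquad(x\ne0).$$

*Proof.* By divisibility, $N$ has a leading term map whose exponent is $\operatorname{val}$. By Lemma 2 we can embed $F$ in $\mathbb R((t^{\Gamma_F}))$ and extend this to an embedding of $N$ in $H=\mathbb R((t^{\Gamma_N}))$. Put

$$\psi\Bigl(\sum r_\gamma t^\gamma\Bigr)=\sum r_\gamma t^\gamma(1+\varepsilon)^{\chi(\gamma)},$$

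where the powers are binomial series. Neumann's lemma on well-ordered supports [12] shows that this is a well-defined ring homomorphism. The stated properties can be read off from the formula. □

Now fix an ordered bimodule $(V,v)$. Let $z=(a,b)$ in the abelian group $G=K_{>0}\times L_{>0}$ act on $V$ as $a^{-1}b$, which preserves the order. Put $u(z)=zv-v$. Then

$$u(zz')=z\,u(z')+u(z),\qquad (z-1)u(z')=(z'-1)u(z). \tag{3}$$

Convex subgroups of $V$ are linearly ordered by inclusion, and they are closed under multiplication by $O_K$ and $O_L$. Call a convex subgroup $U$ *stable* if $v\notin U$ and $zU=U$ whenever $u(z)\in U$. For stable $U$, the set

$$J=\{z\in G:u(z)\in U\}$$

is a group by (3). It is closed under rational powers, because $z^{1/n}v$ lies between $v$ and $zv$. Every $z\in J$ satisfies $zv=v+o(v)$. We write $w>U$ if $w$ is positive and not in $U$.

The following lemma lets us identify elements of $K$ and $L$ that agree up to $U$, while keeping every comparison whose margin exceeds $U$.

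**Lemma 4.** *Let $U$ be stable. Let $q_j=(a_j,b_j)\in J$, $j=1,\dots,r$, where the values $\operatorname{val}a_j$ are linearly independent over $\mathbb Q$ modulo $\Gamma_F$. Put $F'=F\langle a_1,\dots,a_r\rangle\subseteq K$.*

1. *There is an embedding $\tau:F'\to L$ that fixes $F$, sends $a_j$ to $b_j$, and satisfies $(x,\tau x)\in J$ for all positive $x\in F'$.*
2. *Regard $L$ as an extension of $F'$ through $\tau$. There is an ordered bimodule $(V',v')$ over $F'$ in which $zv'\ge v'$ whenever $u(z)>U$.*

*Proof.* 1. Let $E$ be the ordered field generated over $F$ by the monomials $a^\alpha$, $\alpha\in\mathbb Q^r$. Its value group is divisible and its real closure is $F'$.

The terms of a nontrivial finite sum $x=\sum e_\alpha a^\alpha$, $e_\alpha\in F$, have distinct values, so one of them dominates. Put $\tau x=\sum e_\alpha b^\alpha$. Since $q^\alpha\in J$, we have $eb^\alpha v\sim ea^\alpha v$ for all $e\in F$. Hence the corresponding term dominates in $\tau x$. So $\tau$ preserves the order, and it extends to $E$ and to $F'$.

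Put $\partial x=\tau(x)v-xv$. For $x>0$, the condition $(x,\tau x)\in J$ means $\partial x\in xU$. For a finite sum as above,

$$\partial x=\sum e_\alpha a^\alpha u(q^\alpha)\in xU.$$

Since $J$ is a group, the claim holds on $E$.

Let $R=\{x\in O_{F'}:\partial x\in U\}$, which contains $O_E$. We have

$$\partial(xx')=\tau(x)\partial x'+x'\partial x,\qquad \partial(1/x)=-x^{-1}\tau(x)^{-1}\partial x.$$

So $R$ is a local ring with residue field $\mathbb R$.

Let $P=\sum p_iX^i\in R[X]$ be monic with a simple residual root, and let $x\in O_{F'}$ be the root of $P$ lifting it. Applying $\partial$ to $P(x)=0$ gives

$$\Bigl(\sum_i\tau(p_i)\sum_{k+l=i-1}\tau(x)^kx^l\Bigr)\partial x=-\sum_ix^i\,\partial p_i\in U.$$

The left side equals $\rho\,\partial x+o(\partial x)$, where $\rho\ne0$ is the residue of $P'(x)$. Hence $x\in R$. Thus $R$ is henselian, and (F4) with the universal property of henselization gives $R=O_{F'}$.

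Every positive element of $F'$ is the product of a positive element of $E$ and a positive invertible element of $O_{F'}$. The claim holds for both factors.

2. We first prove that, for nonzero $x_i\in K$ and $y_i\in L$,

$$\sum_ix_i\otimes y_i=0\ \text{ in }K\otimes_{F'}L\quad\Longrightarrow\quad\sum_ix_iy_iv\in\sum_ix_iy_iU. \tag{4}$$

Consider the index sets $I$ for which $(x_l)_{l\in I}$ is an $F'$-basis of the span of all the $x_i$. Let $D_I\in F'$ be its determinant with respect to a fixed basis, and choose $I$ maximizing $|\tau D_I|\prod_{l\in I}|y_l|$.

Write $x_i=\sum_{l\in I}e_{il}x_l$ with $e_{il}\in F'$. Exchanging $l$ for $i$ shows that $|\tau(e_{il})y_i|\le|y_l|$. The tensor relation gives $\sum_i\tau(e_{il})y_i=0$ for each $l\in I$. Therefore

$$\sum_ix_iy_iv=-\sum_{l\in I}x_l\sum_iy_i\,\partial e_{il}.$$

By part 1 and stability, $\partial e_{il}\in e_{il}U=\tau(e_{il})U$. So $y_i\partial e_{il}\in y_lU$, which proves (4).

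Now suppose part 2 fails. Lemma 1 gives an identity

$$1+\sum_jg_j+\sum_ig_i'(z_i-1)=0$$

in $K\otimes_{F'}L$ with $u(z_i)>U$, where $z=(a,b)$ stands for $a^{-1}\otimes b$. Fix a factorization of each positive tensor, so that it acts on $V$, and put

$$w=v+\sum_jg_jv+\sum_ig_i'u(z_i).$$

By (4), $w$ lies in the largest of the convex subgroups $U$, $g_jU$, $g_i'U$, $g_i'z_iU$.

All summands of $w$ are positive. We have $v>U$, $g_jv>g_jU$ and $g_i'u(z_i)>g_i'U$. Since $z_i^{-1}\notin J$, we also have

$$g_i'u(z_i)=-g_i'z_i\,u(z_i^{-1})>g_i'z_iU.$$

So $w$ lies in none of these subgroups, a contradiction. □

**Theorem 1.** *Let $K$ have finite transcendence degree over $F$, and let $(V,v)$ be an ordered bimodule over $F$. There is an amalgam over $F$ in which $a\le b$ whenever $a\in K$, $b\in L$ and $av\le bv$.*

*Proof.* We use induction on the transcendence degree, for all base fields at once. If $K=F$, then $L$ is the required amalgam. In general, by the compactness theorem of first-order logic, it suffices to satisfy finitely many constraints $a_k\le b_k$ with $a_kv\le b_kv$.

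1. (Normalization) A constraint with $a_k\in F$ holds in every amalgam, and we drop it.

Suppose that $a=a_k$ is a limit over $F$. The structure $(F,K,L,V)$ has an elementary extension $(F^*,K^*,L^*,V^*)$ with an element $p\in F^*$ such that $a-p\ll a-e$ for all $e\in F$. Then $p$ has the same cut over $F$ as $a$, so $\Gamma_{F\langle p\rangle}=\Gamma_F$.

Moreover, $a\neq p$ and $\operatorname{val}(a-p)\notin\Gamma_F$. Indeed, suppose $a-p\sim e_0$ for some positive $e_0\in F$. Then for each $n$, the sentence "$ne_0\le|a-e|$ for all $e\in F$" is true. It transfers to $F^*$ and gives $e_0\ll a-p$, a contradiction.

Replace $(F,K,L,V)$ by $(F\langle p\rangle,K\langle p\rangle,L^*,V^*)$. The transcendence degree does not increase, $\Gamma_F$ does not change, and an amalgam for the new fields is one for the old fields. After finitely many such steps, no $a_k$ is a limit.

Subtracting an element of $F$ from both $a_k$ and $b_k$, we get $\operatorname{val}a_k\notin\Gamma_F$. Drop the constraints with $a_k<0\le b_k$. If both numbers are negative, replace them by $-1/a_k$ and $-1/b_k$.

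Now $z_k=(a_k,b_k)\in G$ and $u_k:=u(z_k)\ge0$. Number the constraints so that $u_1$ is the least.

2. (Two easy cases) Suppose that no $u_k$ is $o(v)$. This includes the case where no constraint remains. Let $G_0=\{z:u(z)\ll v\}$. The group $G/G_0$ is divisible and is ordered by the size of $zv$. Its convex subgroup given by $zv\sim v$ is $\mathbb R_{>0}$.

Splitting off this subgroup identifies $G/G_0$ with a group of monomials $rt^\gamma$. The actions of $K$ and $L$ on $V$ thus give leading term maps that agree on $F$. Apply Lemma 2 to $F$, and then to $K$ and to $L$. In the resulting amalgam each $b_k/a_k$ has leading term greater than $1$, as required.

Suppose next that $u_1=0$. Apply Lemma 4(1) with $U=\{0\}$ and $q_1=z_1$. Then $x$ and $\tau x$ act equally on the sub-bimodule generated by $v$, for all $x\in F'$. This is an ordered bimodule over $F'$, and the induction hypothesis applies.

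From now on, $0<u_1\ll v$.

3. (Identification) Call the elements of $(1+\mathfrak m_K)\times(1+\mathfrak m_L)$ *units*. A unit $y$ satisfies $(y-1)w\ll w$ for all $w\in V$. So (3) gives, for every unit $y$ and every $z\in G$,

$$u(z)\lesssim u(y)\quad\Longrightarrow\quad z\,u(y)=u(y)+o(u(y)). \tag{5}$$

We distinguish two cases.

- *Case A: some unit $y_0$ has $u(y_0)\sim u_1$.* Put $U=\{w:w\lesssim u_1\}$.
- *Case B: no unit has this property.* Let $U$ consist of all $w\ll v$ such that $w\ll u(y)$ for every unit $y$ with $u_1\ll u(y)$.

In both cases $u_1\in U$, and $U$ is stable by (5). In Case B, every unit $y\in J$ has $u(y)\ll u_1$.

Call a constraint *tight* if $z_k\in J$. Among the tight $z_k$, choose $q_1,\dots,q_r$ so that the values of their first components form a basis, modulo $\Gamma_F$, of the rational span of all tight $\operatorname{val}a_k$. Since $z_1$ is tight, $r\ge1$.

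Apply Lemma 4 and then the induction hypothesis over $F'$. We get an amalgam $N$. For $z=(a,b)\in G$ write $\hat z=b/a\in N$. Then

$$\hat q_j=1\ \text{ for all }j,\qquad \hat z\ge1\ \text{ whenever }u(z)>U. \tag{6}$$

If $z_k$ is not tight and $y\in J$, then $u(z_ky^{-n})>U$ by (3). Hence

$$\hat z_k\ge\hat y^{\,n}\qquad\text{for all }n\in\mathbb Z. \tag{7}$$

If $z_k$ is tight, we can write

$$z_k=(e,e)\,q^\alpha\,y_k,$$

where $e\in F_{>0}$, $\alpha\in\mathbb Q^r$, and the first component of $y_k$ lies in $1+\mathfrak m_K$. Since $y_k\in J$, we have $y_kv=v+o(v)$, so $y_k$ is a unit. By (6), $\hat z_k=\hat y_k$. In particular, $a_k$ and $b_k$ have the same value $\gamma_k$ in $N$.

4. (Correction) The tight constraints may fail in $N$. We repair them by composing the embedding of $L$ with the map $\psi$ of Lemma 3, leaving the embedding of $K$ unchanged. The result is an amalgam over $F$, in which $\hat z_k$ is replaced by

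$$\hat z_k\bigl(1+\chi(\operatorname{val}b_k)\,\varepsilon+o(\varepsilon)\bigr). \tag{8}$$

We must choose $\chi$ and $\varepsilon\ge0$ so that (8) is at least $1$ for all $k$. We will have $\varepsilon\lesssim\hat y-1$ for a unit $y\in J$. By (7), this settles the constraints that are not tight.

*Case A.* Inverting $y_0$ if necessary, assume $u(y_0)>0$. For $z\in J$, let $\varphi(z)$ be the real number with

$$u(z)=\varphi(z)\,u(y_0)+o(u(y_0)).$$

By (3) and (5), $\varphi:J\to\mathbb R$ is a homomorphism. Since $u_k\ge u_1$, we have $\varphi(z_k)>0$ for every tight constraint.

We claim that a unit $y=(1+a,1+b)\in J$ with $\varphi(y)>0$ has $\hat y\ge1$. The vector $(b-a)v$ is positive and $\sim u_1$. If $a\le0\le b$, the claim is clear. Otherwise $a$ and $b$ are nonzero and have the same sign. The vector $|a|^{-1}(b-a)v$ lies outside $U$, because $a$ is infinitesimal. So $(|a|,|b|)\notin J$. Applying (6) to this pair if $a>0$, and to its inverse if $a<0$, gives $a\le b$ in $N$. This proves the claim.

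Put $\varepsilon=\hat y_0-1\ge0$. Apply the claim to the units $y^ny_0^{-m}$, where $m,n\in\mathbb Z$ and $n\varphi(y)>m$. This gives

$$\hat y=1+\varphi(y)\varepsilon+o(\varepsilon)$$

for every unit $y\in J$.

Choose $\chi$ to vanish on $\Gamma_F$ and to send the value of the first component of $q_j$ to $\varphi(q_j)$. For a tight constraint we then have $\chi(\gamma_k)+\varphi(y_k)=\varphi(z_k)$. So (8) equals $1+\varphi(z_k)\varepsilon+o(\varepsilon)\ge1$.

*Case B.* No nontrivial nonnegative integer combination of the tight $\gamma_k$ lies in $\Gamma_F$. Otherwise the corresponding product of the $z_k$ would be $(e,e)y$ with a unit $y\in J$. Every factor moves $v$ upwards by at least $u_1$, so $u(y)\ge u_1$. This is impossible in Case B.

By Gordan's theorem of the alternative over $\mathbb Q$, there is $\chi$ vanishing on $\Gamma_F$ with $\chi(\gamma_k)\ge1$ for all tight constraints. Put $\varepsilon=2\max_k|\hat y_k-1|$. For a tight constraint, (8) is at least $1+\varepsilon/2+o(\varepsilon)\ge1$. □

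## 3 Attainable objective vectors

Consider the constraints of (1) with $d$ objectives:

$$A^kx\le\lambda_kB^kx\quad(k=1,\dots,d),\qquad Cx\le c,\quad x\ge0, \tag{9}$$

where the data are real and $B^k\ge0$. The *attainable set* consists of those $\lambda\in\mathbb R^d$ for which (9) is solvable. We call (9) *bounded* if $\{x\ge0:Cx\le c\}$ is nonempty and bounded.

By introducing a new variable for each component of $B^kx$, we can make (9) *elementary*. This means that every row of $B^k$ is a unit vector, and that $A^k$ is zero wherever $B^k$ is one. Boundedness is preserved.

**Theorem 2.** *A set $S\subseteq\mathbb R^d$ is an attainable set if and only if it is semialgebraic and up-closed, that is, $S+\mathbb R^d_+=S$. If $S=S_0+\mathbb R^d_+$ with $S_0$ nonempty, compact and semialgebraic, then (9) can be chosen bounded.*

*Proof.* An attainable set is semialgebraic by the Tarski–Seidenberg theorem, and it is up-closed because $B^kx\ge0$. We prove the converse. The sets $\emptyset$ and $\mathbb R^d$ are clearly attainable.

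1. (Intersections and unions) Two systems in separate variables $x',x''$ describe the intersection of their attainable sets. For the union, replace their polyhedral constraints by

$$C'x'\le t'c',\quad C''x''\le t''c'',\quad t'+t''=1,\quad x',x'',t',t''\ge0.$$

If $t'>0$, then $x'/t'$ solves the first system, and similarly for $t''$. Conversely, a solution of either system can be completed by zeros. Both constructions preserve boundedness.

2. (Separating two points) For a real closed field $K\supseteq\mathbb R$, let $S(K)$ be the set defined over $K$ by the formula for $S$. By Tarski's transfer principle it is up-closed.

Let $\alpha\in S(K)$, where $K=\mathbb R\langle\alpha\rangle$, and let $\beta\in L^d\setminus S(L)$. No amalgam over $\mathbb R$ has $\alpha\le\beta$. By Theorem 1 and Lemma 1, there is an identity

$$1+\sum_ja_{0j}\otimes b_{0j}+\sum_{k=1}^d\sum_j\bigl(a_{kj}\otimes\beta_kb_{kj}-\alpha_ka_{kj}\otimes b_{kj}\bigr)=0 \tag{10}$$

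in $K\otimes_{\mathbb R}L$, with all $a_{kj}$ and $b_{kj}$ positive.

Let $X\subseteq K$ be the real span of $1$, all $a_{kj}$ and all $\alpha_ka_{kj}$. It has finite dimension. Consider the following system in an unknown linear functional $s$ on $X$:

$$s(1)=1,\qquad s(a_{kj})\ge0\ \ (k\ge0),\qquad s(\alpha_ka_{kj})\le\lambda_k\,s(a_{kj})\ \ (k\ge1). \tag{11}$$

This has the form (9). Its variables are the displayed values of $s$, subject to the real linear relations among the generators of $X$. Each free variable is written as a difference of two nonnegative ones.

Over $K$, with $\lambda=\alpha$, the inclusion $X\to K$ solves (11). Over $L$, with $\lambda=\beta$, there is no solution. Indeed, (10) holds in $X\otimes L$, and applying $a\otimes b\mapsto s(a)b$ would make its left side at least $1$.

So the attainable set $R_{\alpha\beta}$ of (11) satisfies $\alpha\in R_{\alpha\beta}(K)$ and $\beta\notin R_{\alpha\beta}(L)$.

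3. (Compactness) The ultrafilters of semialgebraic subsets of $\mathbb R^d$ form a compact space, in which semialgebraic sets define open and closed subsets. Every ultrafilter consists of the sets that contain one point over some real closed extension [1].

Fix $\alpha$. The complements of the sets $R_{\alpha\beta}$ cover the complement of $S$ in this space. Hence a finite intersection $R_\alpha$ of the $R_{\alpha\beta}$ is contained in $S$, and it still contains $\alpha$. Finitely many $R_\alpha$ cover $S$. By step 1, their union $S$ is attainable.

4. (Bounded systems) Let $S_0\subseteq[-\rho,\rho]^d$. It suffices to cover $S_0$ in step 3, so take $\alpha\in S_0(K)$.

Since $S$ is closed, $\beta+(\varepsilon,\dots,\varepsilon)\notin S(L)$ for some positive $\varepsilon\in L$. Expanding the identity (10) for this point gives an identity (10) for $\beta$ in which every $a_{kj}$ also occurs among the $a_{0j}$. In (11), replace $s(1)=1$ by

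$$s(1)\ge0,\qquad s(1)+\sum_js(a_{0j})=1,\qquad |s(\alpha_ka_{kj})|\le\rho\,s(a_{kj}).$$

Instead of splitting free variables, use the nonnegative variables $s(\alpha_ka_{kj})+\rho s(a_{kj})$.

At $\alpha$, a positive multiple of the inclusion is a solution. At $\beta$ there is none, because $s(1)+\sum_js(a_{0j})b_{0j}>0$. The system is bounded, and steps 1 and 3 finish the proof. □

Steps 1–3 work over every real closed field containing $\mathbb R$, in particular over an ultrapower of $\mathbb R$. Hence the size needed in the first assertion is bounded in terms of $d$ and of the number and degrees of the polynomials defining $S$. The existence of a system of a given size is a first-order statement. So, by Tarski's decision procedure, a system with real algebraic data can be found by search whenever $S$ is defined over $\mathbb Q$. We have no useful explicit bound on the size.

## 4 Range of optimal values

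Functions in this section may take the values $\pm\infty$. Such a function is semialgebraic if its epigraph is.

**Theorem 3.** *A function $h$ on $\mathbb R^d$ can be written as*

$$h(p)=f\Bigl(A,\,B,\,C^0+\sum_kp_kC^k,\,c\Bigr)\qquad\text{with }B,C^1,\dots,C^d\ge0$$

*if and only if it is semialgebraic and nondecreasing in each variable. In that case every entry of $C^0+\sum_kp_kC^k$ can be taken to be a constant or one of the $p_k$.*

*Proof.* Necessity follows from the Tarski–Seidenberg theorem and from $x\ge0$.

Conversely, the set $\{(\lambda,\mu)\in\mathbb R^{1+d}:\lambda\ge h(-\mu)\}$ is semialgebraic and up-closed. Take an elementary system (9) for it and substitute $\mu=-p$. The rows belonging to $\mu_k$ become $(A^k+p_kB^k)x\le0$, and we add them to the polyhedral constraints. The resulting program is feasible at $\lambda$ exactly when $\lambda\ge h(p)$. □

The next theorem makes no monotonicity assumption.

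**Theorem 4.** *Let $g$ be a semialgebraic function on $\mathbb R^d$. There are real data $A$, $B\ge0$, $c$ and a matrix $C(p)$, each entry of which is a constant or some $\pm p_k$, with the following property. For any box $\boldsymbol p=[\underline p,\overline p]$, let $\boldsymbol C$ be the interval matrix obtained by substituting $\boldsymbol p$ into $C(p)$. Then, with all entries of $C\in\boldsymbol C$ varying independently,*

$$\inf_{C\in\boldsymbol C}f(A,B,C,c)=\inf_{p\in\boldsymbol p}g(p),\qquad \sup_{C\in\boldsymbol C}f(A,B,C,c)=\sup_{p\in\boldsymbol p}g(p).$$

*In particular, $f(A,B,C(p),c)=g(p)$ for every $p$.*

*Proof.* We use the sup–inf extension from modal interval analysis [5]. For $a,b\in\mathbb R^d$, put $I=\{k:b_k\le a_k\}$ and

$$h(a,b)=\sup_{p_k\in[b_k,a_k],\ k\in I}\ \ \inf_{p_k\in[a_k,b_k],\ k\notin I}\ g(p).$$

This function is semialgebraic. As $a_k$ increases, the $k$th interval first shrinks to a point under the infimum and then grows under the supremum. So $h$ is nondecreasing in $a$. Likewise it is nonincreasing in $b$.

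Apply Theorem 3 in the variables $(a,-b)$. We get a program with value $h(a,b)$ whose nonconstant entries are the $a_k$ and the $-b_k$. Define $C(p)$ by putting $a=b=p$.

The lower endpoint matrix $\underline C$ corresponds to $(a,b)=(\underline p,\overline p)$, and the upper one $\overline C$ to $(a,b)=(\overline p,\underline p)$. Since $x\ge0$, the optimal value is nondecreasing in every entry of $C$. Its extremes are therefore $h(\underline p,\overline p)=\inf_{\boldsymbol p}g$ and $h(\overline p,\underline p)=\sup_{\boldsymbol p}g$. □

Since $B\ge0$, assumption (A1) of [6] holds. So the range formulas of [6] give the exact bounds of any semialgebraic function, once it is rewritten in this way. For example, $g$ may be the optimal value of a linear or polynomial program with equations, free variables and dependent coefficients.

Two limitations should be noted. The components of $Bx$ are nonnegative, but we do not claim that they are positive. Also, computing the range of a quadratic polynomial on a box is NP-hard [8], so a general efficient rewriting cannot be expected.

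## 5 Tolerances of variations

In [6], one number $\delta$ scales all tolerance rates. We now allow $d$ disjoint groups of coefficients of (1) to have their own tolerances. A coefficient in group $k$ varies, independently of all others, within $\delta_k$ times its rate around its nominal value.

Given finite bounds on the optimal value that the nominal program satisfies, call $\delta\in\mathbb R^d_+$ *admissible* if all instances satisfy them. A set $T\subseteq\mathbb R^d_+$ is *down-closed* if $0\le\delta'\le\delta\in T$ implies $\delta'\in T$.

A von Neumann economy is given by nonnegative input and output matrices $A$ and $B$. We call it *sustainable* if its growth factor is at least one, that is, if $Ax\le Bx$ for some $x\ge0$, $x\ne0$.

**Theorem 5.**

1. *A set $T\subseteq\mathbb R^d_+$ is the set of admissible tolerance vectors of some program (1) if and only if it is nonempty, semialgebraic and down-closed.*
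2. *Suppose in addition that $T$ is closed and contained in $[0,1]^d$. There is a von Neumann economy with positive matrices and $d$ disjoint groups of input coefficients with the following property. For $\delta\in[0,1]^d$, it stays sustainable under all relative perturbations of size at most $\delta_k$ in each group $k$ if and only if $\delta\in T$.*

*Proof.* 1. The admissible set contains $0$ and is down-closed. It is semialgebraic by the Tarski–Seidenberg theorem.

Conversely, take an elementary system (9) for $-T+\mathbb R^d_+$. For $\delta\ge0$, we have $\delta\in T$ if and only if

$$(A^k+\delta_kB^k)x\le0\quad(k=1,\dots,d),\qquad Cx\le c,\quad x\ge0 \tag{12}$$

is solvable. Take (12) with $\delta=0$ as the nominal constraints. Let group $k$ consist of the positions of the ones in $B^k$, each with rate one. Since $x\ge0$, all instances are feasible if and only if (12) is.

Add a variable $x_0=1$ and the constraint $x_0\le\lambda x_0$. Each instance has value $1$ if it is feasible and $\infty$ otherwise. So $T$ is the admissible set for any finite bounds enclosing $1$.

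2. Choose the system bounded, and replace $Cx\le c$ by $Cx\le cx_0$ with a new variable $x_0\ge0$. By boundedness, every nonzero solution has $x_0>0$. So the homogeneous system has a nonzero nonnegative solution if and only if $\delta\in T$.

Let $M=M^+-M^-$ be its matrix at $\delta=0$, split into positive and negative parts. Obtain the input and output matrices by adding one to every entry of $M^+$ and of $M^-$, respectively. The input coefficients in group $k$ then equal one, and their largest perturbed value is $1+\delta_k$. The worst instance is exactly the homogeneous form of (12). □

**Example 1.** Consider the economy with activities $x_0,\dots,x_4$ and matrices

$$A=\begin{pmatrix}1&0&0&0&0\\0&1&0&0&0\\1&0&0&0&0\\0&0&0&1&0\\0&0&1&0&1\\0&1&0&1&0\end{pmatrix},\qquad B=\begin{pmatrix}1&1&0&0&0\\0&1&1&0&0\\1&0&0&1&0\\0&0&0&1&1\\0.01&0&0&0&0\\1&0&0&0&0\end{pmatrix}.$$

Give relative tolerance $\delta_1$ to the first two rows of $A$, and $\delta_2$ to the next two. The last two rows force $x_0>0$ in any nonzero solution, so put $x_0=1$. The worst instance reads

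$$\delta_1\le x_1,\quad \delta_1x_1\le x_2,\quad \delta_2\le x_3,\quad \delta_2x_3\le x_4,\quad x_2+x_4\le0.01,\quad x_1+x_3\le1.$$

Thus sustainability is guaranteed exactly on the quarter disc $\delta_1^2+\delta_2^2\le0.01$. Either group alone may vary by 10%, and both together by about 7.07%. By Theorem 5, any other nonempty closed down-closed semialgebraic region in the unit square arises from some economy in the same way.

## References

[1] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[2] A. J. Engler and A. Prestel. *Valued Fields.* Springer, Berlin, 2005.

[3] M. Fiedler, J. Nedoma, J. Ramík, J. Rohn, and K. Zimmermann. *Linear Optimization Problems with Inexact Data.* Springer, New York, 2006.

[4] E. Garajová, M. Hladík, and M. Rada. Interval linear programming under transformations: optimal solutions and optimal value range. arXiv:1802.09872, 2018.

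[5] E. Gardeñes, M. Á. Sainz, L. Jorba, R. Calm, R. Estela, H. Mielgo, and A. Trepat. Modal intervals. *Reliab. Comput.*, 7:77–111, 2001.

[6] M. Hladík. Generalized linear fractional programming under interval uncertainty. *Eur. J. Oper. Res.*, 205(1):42–46, 2010.

[7] I. Kaplansky. Maximal fields with valuations. *Duke Math. J.*, 9:303–321, 1942.

[8] V. Kreinovich, A. Lakeyev, J. Rohn, and P. Kahl. *Computational Complexity and Feasibility of Data Processing and Interval Computations.* Kluwer, Dordrecht, 1998.

[9] R. C. Lyndon. Properties preserved under homomorphism. *Pacific J. Math.*, 9:143–154, 1959.

[10] R. E. Moore. *Interval Analysis.* Prentice-Hall, Englewood Cliffs, 1966.

[11] M. Nagata. *Local Rings.* Interscience, New York, 1962.

[12] B. H. Neumann. On ordered division rings. *Trans. Amer. Math. Soc.*, 66:202–252, 1949.

[13] H. T. Nguyen, V. Kreinovich, V. Nesterov, and M. Nakamura. On hardware support for interval computations and for soft computing: theorems. *IEEE Trans. Fuzzy Syst.*, 5(1):108–127, 1997.

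[14] M. de Oliveira Oliveira and P. Pudlák. Representations of monotone Boolean functions by linear programs. *ACM Trans. Comput. Theory*, 11(4), 2019.

[15] A. Prestel and C. N. Delzell. *Positive Polynomials.* Springer, Berlin, 2001.

[16] C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2(1):26–44, 2018.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.*, 43(3):441–466, 1991.
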